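# Generic Identifiability of Unknown Dynamics from Policy Iterates in Discrete-time LQG Mean Field Social Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete-time linear-quadratic-Gaussian (LQG) mean field (MF) social control, model-free policy iteration (PI) learns two feedback gains. The decentralized control law also needs the MF trajectory, which is generated by the unknown model. This paper asks whether the model can be read off the iterates. We consider exact iterates for systems with $n\ge2$ states and $m\le n$ inputs. The true problem and its competitors are required to have a stabilizing initial gain and a stabilizing Riccati solution with $R+\gamma B^TPB$ definite. For almost every such problem, the iterates determine the dynamics up to one sign. First, if the weights are known, the matrices learned in three iterations suffice, and for positive definite weights two iterations do not. Next, finitely many feedback gains suffice even if the weights are unknown. It is enough to observe $n(n+1)/2+1$ improvement steps for a single input, and $O(mn^2)$ steps for several inputs and a known control weight. At least $1+n/m$ steps are necessary. Finally, an exact example shows the role of the stability requirement.

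## I. Introduction

Mean field social control deals with a large number of weakly coupled agents who minimize the sum of their costs. In the LQG setting, the standard decentralized law has two ingredients: gains obtained from two algebraic Riccati equations (AREs), and a deterministic trajectory that stands in for the population average [2], [3].

When the dynamics are unknown, the gains can be learned by data-driven versions of Hewer's PI [4]. For continuous-time models, this was done in [5], where the MF trajectory is approximated in a separate step. Finite populations with indefinite weights were considered in [6]. Zhang, Wang and Chen [1] treated discrete-time agents that are coupled through their dynamics, using the difference of two agents' states to remove the coupling. Their decentralized law involves the MF trajectory, whose recursion contains the unknown matrices. Their algorithm ends instead by feeding back the measured population average.

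This raises the question studied here: *do the outputs of the model-free algorithm already contain the model?* A positive answer supplies the missing trajectory. It also means that an operator who publishes the successive gains discloses the agents' dynamics.

Several earlier results concern related questions. Raw noiseless data that determine an LQ regulator also identify the system, apart from a degenerate case [7]. The role of identification inside data-driven PI is examined in [8]. Both works start from trajectories, whereas we start from the outputs of the algorithm. Inverse optimal control [9] recovers a cost from an optimal gain and a known plant. In [11], a reward is recovered up to shaping [10] from successive soft policy improvements in a Markov decision process. Models that agree on the Bellman updates of prescribed functions and policies are studied in [12], and a transition model is extracted in [13] from a policy that solves a rich family of goals. To our knowledge, it has not been shown that one run of PI, for one unknown cost, determines the plant.

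The main difficulty is that the gains converge to a single point, and a competing plant may be very different from the true one. We first show that the quadratic term of the PI map at its fixed point determines the plant. We then show that one generic orbit determines this term. The second step embeds the coefficients in a non-Archimedean field, a device that goes back to Lech [14]. In that field, the errors of the gains form a Krylov sequence to leading order. The bound on the number of steps for several inputs uses a chain argument of a kind familiar in difference algebra [15].

The contributions are listed below. They hold for generic admissible problems, as defined in Section II, with $n\ge2$ and $m\le n$.

- The matrices learned in three iterations, together with the weights, determine the dynamics up to sign by linear algebra. One observed transition then fixes the sign and the MF trajectory.
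- The gains alone determine the dynamics up to sign, and the weights up to scaling and shaping. Upper and lower bounds are given for the number of gains required.

Section II formulates the problem. Sections III and IV treat the learned matrices and the gains, respectively. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

*Notation.* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. We put $d=n(n+1)/2$ and $d_1=(n+m)(n+m+1)/2$. A matrix is Schur if all its eigenvalues have modulus less than one. Definite means positive or negative definite. The transpose $(\cdot)^T$ never involves conjugation, and $(\cdot)^\dagger$ is the pseudoinverse. Time is indexed by $t$ and iterations by $k$.

## II. Problem Description

As in [1], agent $i\in\{1,\dots,N\}$ has the dynamics and cost

$$x_{i,t+1}=Ax_{it}+Gx_t^{(N)}+Bu_{it}+Dw_{it},$$

$$J_i=\mathbb E\sum_{t\ge0}\gamma^t\big[\|x_{it}-\Gamma x_t^{(N)}\|_Q^2+\|u_{it}\|_R^2\big].$$

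Here $x_{it}\in\mathbb R^n$, $u_{it}\in\mathbb R^m$, $w_{it}$ is white noise, $x_t^{(N)}$ is the average state, and $Q,R$ are symmetric. The discount factor $\gamma\in(0,1)$ is known. The decentralized law is

$$u_{it}=-Kx_{it}-\bar K\bar x_t,\qquad \bar x_{t+1}=\big(A+G-B(K+\bar K)\big)\bar x_t. \tag{1}$$

The gains $K$ and $K+\bar K$ are the limits of two runs of PI, with the data

$$(\sqrt\gamma A,\ \sqrt\gamma B,\ Q,\ R,\ K_0),\qquad \big(\sqrt\gamma(A+G),\ \sqrt\gamma B,\ (I-\Gamma)^TQ(I-\Gamma),\ R,\ K+\bar K_0\big). \tag{2}$$

We treat the two runs together. From now on, except when we return to the population, a *run* is a tuple $(A,B,Q,R,K_0)$ in which $\sqrt\gamma$ has been absorbed into $A$ and $B$. With $A_k=A-BK_k$, its iterates are

$$P_k=A_k^TP_kA_k+Q+K_k^TRK_k,\qquad S_k=R+B^TP_kB,\qquad K_{k+1}=S_k^{-1}B^TP_kA. \tag{3}$$

Under its rank conditions, the model-free algorithm of [1] computes at iteration $k$ the *triple*

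$$(P_k,\mathcal K_{k+1},\Lambda_k)=(P_k,\ B^TP_kA,\ B^TP_kB).$$

**Definition 1.** A run is *admissible* if $A-BK_0$ is Schur and there is $P\in\mathbb S^n$ such that $S=R+B^TPB$ is definite and, with $K=S^{-1}B^TPA$,

$$P=A^TPA-K^TSK+Q,\qquad F:=A-BK\ \text{ is Schur}.$$

**Definition 2.** A run is *generic* if the entries of $A,B,K_0$ and the upper triangular entries of $Q,R$ are algebraically independent over $\mathbb Q$.

Admissibility covers both the semidefinite and the indefinite settings of [1]. The admissible runs form an open set, by the implicit function theorem. The nongeneric runs lie in a countable union of hypersurfaces, which has Lebesgue measure zero.

**Assumption 1.** Throughout, $n\ge2$, $1\le m\le n$, and the iterates are known exactly.

**Problem 1.** Given the triples of a run, or only its gains, find all admissible runs of the same dimensions that produce them.

The competing run is marked with tildes. It need not be generic.

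**Remark 1.** The pairs $(A,B)$ and $(-A,-B)$ have identical iterates. The ambiguity is already present in the regression matrices of [1]. Indeed, $((-1)^tx_t,(-1)^tu_t)$ is a trajectory of the second pair whenever $(x_t,u_t)$ is a trajectory of the first, and these matrices contain only products of signals taken at the same time.

Put $E_k=K_k-K$, $X_k=P_k-P$, $Y_k=P_k-P_{k+1}$ and $\Delta_k=K_k-K_{k+1}$. The following is a form of Hewer's theorem [4].

**Lemma 1.** For an admissible run, every $A_k$ is Schur, every $S_k$ is definite with the sign of $S$, and $K_k\to K$. Moreover,

$$X_k=(F-BE_k)^TX_k(F-BE_k)+E_k^TSE_k,\qquad E_{k+1}=(S+B^TX_kB)^{-1}B^TX_kF, \tag{4}$$

$$Y_k=A_{k+1}^TY_kA_{k+1}+\Delta_k^TS_k\Delta_k. \tag{5}$$

*Proof.* See Appendix A.

We also record how the iterates constrain the model. Let $M=[A\ \ B]$, $W=\operatorname{diag}(Q,R)$ and $L_k=[K_k\ \ I_m]$. For $\Sigma\in\mathbb S^m$, define

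$$h_k(\Sigma)=L_k^T\Sigma L_{k+1}+L_{k+1}^T\Sigma L_k-L_k^T\Sigma L_k .$$

The last block row of $h_k(\Sigma)$ is $[\Sigma K_{k+1}\ \ \Sigma]$. We have

$$H_k:=W+M^TP_kM-\operatorname{diag}(P_k,0)=h_k(S_k), \tag{6}$$

because both sides have the same last block row and both quadratic forms vanish on the subspace $u=-K_kx$.

## III. Recovery from the Learned Matrices

By (6), the triples, the weights and $K_0$ determine the matrices $\Xi_k=M^TP_kM$.

**Theorem 1.** Consider an admissible run with $\operatorname{rank}M=n$.

a) Suppose that $Y_0$ is nonsingular and that only scalar matrices commute with both $Y_0^{-1}P_0$ and $Y_0^{-1}P_2$. If an admissible run has the same $Q,R,K_0$ and the same triples for $k=0,1,2$, then $(\tilde A,\tilde B)=\pm(A,B)$.

b) Every generic admissible run satisfies the rank condition and the hypotheses of a).

c) If $Q>0$ and $R>0$, then at least $2^n$ admissible runs with the same $Q,R,K_0$ have the same triples for $k=0,1$.

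*Proof.* See Appendix A.

The proof yields the following procedure for a population whose two runs satisfy a) and have $B\ne0$.

**Algorithm 1** (MF trajectory from three iterations).

1. For each run, compute $\Xi_0,\Xi_1,\Xi_2$ from (6).
2. Factor $\Xi_0-\Xi_1=\hat M^TY_0\hat M$ with $\hat M\in\mathbb R^{n\times(n+m)}$. Put $\hat P_k=(\hat M^\dagger)^T\Xi_k\hat M^\dagger$.
3. Solve the linear equations $Y_0^{-1}P_kU=UY_0^{-1}\hat P_k$ for $k=0,2$, and scale $U$ so that $U^TY_0U=Y_0$. Then $M=\pm U\hat M$.
4. Choose the sign of the second run so that it reproduces one observed transition $(\bar x_t,\bar u_t,\bar x_{t+1})$ of the expected average with $\bar x_{t+1}\ne0$. Choose the sign of the first run so that both runs have the same $B$.
5. Compute $K$ and $\bar K$, and generate $\bar x_t$ from $\bar x_0$ by (1).

## IV. Recovery from the Gains

We now discard the value matrices and the weights, and keep only $K_0,K_1,K_2,\dots$.

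### A. The quadratic term of the iteration

Define a linear map on $\mathbb S^n$ by

$$\Psi_{F,B}(Y)=B^TXF,\qquad\text{where } X-F^TXF=Y.$$

We write $\Psi$ when the pair is clear. By (4),

$$E_{k+1}=S^{-1}\Psi(E_k^TSE_k)+O(\|E_k\|^3). \tag{7}$$

For $m=1$, expanding (4) gives the exact relation

$$E_{k+1}=\Psi\big(E_k^TE_k-E_k^TE_{k+1}-E_{k+1}^TE_k\big). \tag{8}$$

This is Newton's method for a system of quadratic equations, as in Wilson's method for spectral factorization [16].

**Lemma 2.** Let $F$ be a real Schur matrix with distinct nonzero eigenvalues, and let $(F,b)$ be a real controllable single-input pair. If $(\tilde F,\tilde b)$ is real, $\tilde F$ is Schur and $\Psi_{\tilde F,\tilde b}=\Psi_{F,b}$, then $(\tilde F,\tilde b)=\pm(F,b)$.

*Proof.* See Appendix B.

### B. Identifiability and the number of gains

**Theorem 2.** Consider a generic admissible run. An admissible run has the same sequence of gains if and only if it has the same $K_0$ and

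$$(\tilde A,\tilde B)=\pm(A,B),\qquad \tilde R=\kappa R,\qquad \tilde Q=\kappa Q+Y-A^TYA \tag{9}$$

for some $\kappa\ne0$ and some $Y\in\mathbb S^n$ with $YB=0$.

*Proof.* See Appendix B.

The freedom left in the weights is scaling and shaping, which would remain even if the plant were known.

**Theorem 3.** Consider a generic admissible run, and an admissible run with the same $K_0,\dots,K_r$. All their gains agree, and hence (9) holds, in each of the following cases:

a) $m=1$ and $r\ge d+1$;

b) $m\ge2$, $\tilde R=R$ and $r\ge m(n+d_1)$;

c) $r\ge r_*(n,m)$, where $r_*(n,m)$ is a finite number depending only on $n$ and $m$.

On the other hand, if $r<1+n/m$, then infinitely many admissible runs with the same $Q,R$ share $K_0,\dots,K_r$.

*Proof.* See Appendix C.

**Corollary 1.** Fix $\gamma$, and fix $\Gamma$ with $I-\Gamma$ invertible. Consider populations for which both runs in (2) are admissible. For almost every $(A,G,B,Q,R,K_0,K+\bar K_0)$ in this class, each of the following determines $(A,G,B)$ within the class up to one common sign:

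- the weights, the initial gains and three triples of each run;
- the gains of each run, in the numbers and under the conditions of Theorem 3.

Given $\bar x_0$, they determine the MF trajectory up to the replacement $\bar x_t\mapsto(-1)^t\bar x_t$.

*Proof.* The data of each run depend linearly and surjectively on the listed parameters. Both runs are therefore generic almost everywhere. Theorems 1–3 determine $\pm(A,B)$, $\pm(A+G,B)$, $K$ and $K+\bar K$. The common matrix $B\ne0$ links the two signs. Now apply (1). ∎

**Remark 2.** The condition $n\ge2$ is needed in Theorem 2. For $n=m=1$, (3) becomes

$$K_{k+1}=\frac{Q+RK_k^2}{c+2RK_k},\qquad c=\frac{R(1-A^2)+QB^2}{AB}.$$

A whole curve of plants then has the same gains.

## V. Example

All numbers in this section are exact. Take

$$A=\begin{bmatrix}1/2&0\\0&-1/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad Q=0,\qquad R=1.$$

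Then $P=0$, $K=0$ and $F=A$. For a row $z=(z_1,z_2)$,

$$\Psi(z^Tz)=\Big(z_1\big(\tfrac23z_1+\tfrac25z_2\big),\ -z_2\big(\tfrac25z_1+\tfrac23z_2\big)\Big).$$

The first component is divisible by $z_1$, the second by $z_2$, and their sum by $z_1+z_2$. The proof of Lemma 2 shows that the eigenvectors of a Schur plant with this $\Psi$ must be two of the three directions $(1,0)^T$, $(0,1)^T$, $(1,1)^T$.

The first two directions give $\pm(A,B)$. The first and third give

$$\tilde A=\begin{bmatrix}1/2&3/4\\0&5/4\end{bmatrix},\qquad \tilde B=\begin{bmatrix}7/10\\3/10\end{bmatrix},$$

which has the same $\Psi$. Near zero, (8) determines $E_{k+1}$ uniquely. Hence the two plants, with the same weights, have the same rational map $K_k\mapsto K_{k+1}$. For instance, both send $(1/2,0)$ to $(1/10,0)$.

The second plant is excluded only because the limit $K=0$ does not stabilize it. Thus the Schur condition on $\tilde F$ cannot be removed from Lemma 2.

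## VI. Conclusion

For generic admissible problems with $n\ge2$ and $m\le n$, the exact iterates of PI determine the dynamics up to sign, and so do finitely many gains. This provides the MF trajectory required by the decentralized law once a single sign is observed.

Two questions remain open. The bounds in Theorem 3 do not match, and our argument gives no explicit value of $r_*$ for several inputs and unknown $R$. In addition, nothing is claimed for noisy or rounded iterates. Because PI converges quadratically, recovery from late gains should be expected to require high precision.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Changing the sign of both weights leaves the gains unchanged, so assume $S>0$. Completing the square gives (4). If $A_k$ is Schur, then $X_k\ge0$, $S_k>0$ and

$$X_k=A_{k+1}^TX_kA_{k+1}+E_{k+1}^TSE_{k+1}+\Delta_k^TS_k\Delta_k.$$

If $A_{k+1}z=\lambda z$ with $|\lambda|\ge1$, this identity forces $\Delta_kz=0$. Then $A_kz=\lambda z$, so $z=0$. Hence $A_{k+1}$ is Schur. Subtracting the equation for $X_{k+1}$ gives (5), and so $X_{k+1}\le X_k$.

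The gain $E_{k+1}$ minimizes $(F-BE)^TX_k(F-BE)+E^TSE$. Comparison with $E=0$ gives $X_{k+1}\le F^TX_kF$. Thus $X_k\to0$ and $E_k\to0$. ∎

Let $\mathbb K$ be the field of Puiseux series in $\varepsilon$ over $\mathbb C$. It is algebraically closed and has infinite transcendence degree over $\mathbb Q$. The symbol $O(\varepsilon^a)$ denotes a series of order at least $a$. A sequence in $\mathbb K$ tends to zero if its orders tend to infinity.

**Lemma 3.** Consider a generic admissible run. Let $y_0$ be the first row of $E_0$, and put $y_k=y_0F^k$ and $V=F^{-1}BS^{-1}$.

a) The entries of $F,B,E_0$ and the upper triangular entries of $P,S$ are algebraically independent. In particular, $F$ has distinct nonzero eigenvalues, $V$ has rank $m$, and $(F,b)$ is controllable for every column $b$ of $B$.

b) A complex form of degree $s$ that vanishes at $\binom{n+s-1}{s}$ consecutive $y_k$ is zero. In particular, any $d$ consecutive matrices $y_k^Ty_k$ form a basis of $\mathbb S^n$.

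c) Every finitely generated subfield of $\mathbb R$ containing the entries in a) has an embedding $\iota$ into $\mathbb K$ with $\iota F=\varepsilon F$, $\iota B=B$, $\iota S=S$ and

$$\iota E_k=\varepsilon^{e_k}\big(v_ky_k+O(\varepsilon)\big),\qquad \iota X_k=\varepsilon^{2e_k}\big((v_k^TSv_k)\,y_k^Ty_k+O(\varepsilon)\big). \tag{10}$$

Here $e_0=2$, $e_{k+1}=2e_k+1$, and $v_k\in\mathbb R^m$ is nonzero. For $k\ge1$, $v_k$ is a multiple of $V^Ty_k^T$.

*Proof.* a) We have $F=(I-BS^{-1}B^TP)A$. The first factor has determinant $\det R/\det S\ne0$. Hence $A$, and then $K,R,Q,K_0$, are rational in $(F,B,P,S,E_0)$. The two lists of parameters have the same length, so the second is algebraically independent. The remaining assertions each say that a nonzero rational polynomial does not vanish at these parameters.

b) By a), the eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ are algebraically independent, and $y_0$ has no zero coordinate in an eigenbasis. A form of degree $s$ takes at $y_k$ the value $\sum_{|\alpha|=s}c_\alpha y_0^\alpha(\lambda^\alpha)^k$, written in that basis. The numbers $\lambda^\alpha$ are distinct and nonzero. The claim follows from the Vandermonde determinant.

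c) Send $(F,B,P,S,E_0)$ to

$$\big(\varepsilon F,\ B,\ P,\ S,\ \varepsilon^2\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)E_0\big).$$

Setting $\varepsilon=1$ shows that the images are algebraically independent. This defines an embedding, which extends to any finitely generated extension by the stated properties of $\mathbb K$.

The first formula in (10) holds for $k=0$, with $v_0$ the first unit vector. If it holds for $k$, then $\iota(F-BE_k)=O(\varepsilon)$. Applying $\iota$ to (4) gives the second formula for $k$ and the first for $k+1$, with

$$v_{k+1}=(v_k^TSv_k)\,S^{-1}B^Ty_k^T=(v_k^TSv_k)\,V^Ty_{k+1}^T.$$

This vector is nonzero, since $S$ is definite and $y_0F^kB\ne0$ by a). ∎

The embedding preserves ranks. Hence matrices are linearly independent whenever the leading coefficients of their images are. By (10) and b),

$$Y_0,\dots,Y_{d-1}\ \text{ form a basis of }\mathbb S^n. \tag{11}$$

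*Proof of Theorem 1.* a) The two runs have the same $\Xi_k$ for $k=0,1,2$, so $\tilde M^TY_0\tilde M=M^TY_0M$. By (5), $Y_0$ is semidefinite, and hence definite. Thus $\tilde M$ and $M$ have the same kernel, and $\tilde M=UM$ with $U$ invertible.

Since $M$ is onto, $U^TP_kU=P_k$ for $k=0,1,2$. In particular $U^TY_0U=Y_0$, and so $U$ commutes with every $Y_0^{-1}P_k$. Therefore $U$ is scalar, and $U=\pm I$.

The same computation justifies Algorithm 1. There $M=U\hat M$ for some $U$ with $U^TY_0U=Y_0$, and $\hat P_k=U^TP_kU$. This $U$ solves the equations in step 3. Any other solution differs from it by a left factor that commutes with $Y_0^{-1}P_0$ and $Y_0^{-1}P_2$.

b) The matrix $A$ is invertible, so $\operatorname{rank}M=n$. The image under $\iota$ of the first row of $\Delta_0A_1^j$ has leading coefficient $y_j$. The rows $y_0,\dots,y_{n-1}$ are independent by Lemma 3b). Hence $(A_1,\Delta_0)$ is observable, and $Y_0$ is definite by (5).

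Since $P_2=P_0-Y_0-Y_1$, we must show that only scalars commute with both $Y_0^{-1}(P+X_0)$ and $Y_0^{-1}Y_1$. This is the nonvanishing of some minor. Each such minor is a polynomial in $P$ with coefficients in $\mathbb Q(F,B,S,E_0)$. By Lemma 3a), it suffices to verify the property for one symmetric matrix in place of $P$.

Choose coordinates in which $Y_0=\pm I$. By (11), $Y_1$ is not scalar. Take a unit vector that is not an eigenvector of $Y_1$. Complete it to an orthonormal basis in which all off-diagonal entries of the first row of $Y_1$ are nonzero. Choose $P+X_0$ diagonal in this basis, with distinct entries. A matrix commuting with it is diagonal. If it also commutes with $Y_1$, it is scalar.

c) The matrices $P_0,P_1$ are positive definite and can be diagonalized simultaneously by a congruence. Changing the signs of the resulting coordinates gives $2^n$ matrices $U$ that preserve both. Put $\tilde M=UM$. For $k=0,1$,

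$$P_k-(UA_k)^TP_k(UA_k)=Q+K_k^TRK_k>0 .$$

Thus $UA_k$ is Schur, and the first two triples are unchanged. These runs are admissible because they are stabilizable and have positive definite weights. They are distinct because $M$ is onto. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* For a complex row $z$, put

$$q(z)=\Psi(z^Tz)=\sum_{j\ge0}(zF^jb)\,zF^{j+1}. \tag{12}$$

The same formula holds with $(\tilde F,\tilde b)$.

By controllability, there are eigenvectors $F\xi_a=\lambda_a\xi_a$ with $b=\sum_{a=1}^n(1-\lambda_a^2)\xi_a$. Put

$$\xi_0=-\sum_{a=1}^n\xi_a=-(I-F^2)^{-1}b,$$

which is real. Let $u_a=z\xi_a$, so that $u_0+\dots+u_n=0$. Define

$$\Omega_{ca}=\frac{\lambda_c-\lambda_a}{1-\lambda_a\lambda_c}\quad(a,c\ge1),\qquad \Omega_{0a}=\Omega_{a0}=0 .$$

Then

$$q(z)\xi_c=u_c\,\eta_c(z),\qquad \eta_c(z)=\sum_{a=1}^n(\lambda_a+\Omega_{ca})u_a,\qquad c=0,\dots,n. \tag{13}$$

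For $c\ge1$, this follows from (12) and $\lambda_a+\Omega_{ca}=\lambda_c(1-\lambda_a^2)/(1-\lambda_a\lambda_c)$. The case $c=0$ follows by summation, since $\Omega$ is skew-symmetric.

For $i\ne l$ in $\{0,\dots,n\}$, let $p_{il}$ be the row with $u_i=1$, $u_l=-1$ and all other $u_a=0$. By (13), $q(p_{il})=\eta_i(p_{il})\,p_{il}$.

*Step 1: if $\xi\ne0$ and $z\xi$ divides $q(z)\xi$, then $\xi$ is a multiple of one of $\xi_0,\dots,\xi_n$.*

Write $\xi=\sum_{a\ge1}g_a\xi_a$, and write the quotient as $\sum_{a\ge1}(\lambda_a+\zeta_a)u_a$. Comparing coefficients gives

$$g_a\zeta_a=0,\qquad (g_c-g_a)\Omega_{ca}=g_c\zeta_a+g_a\zeta_c\quad(a\ne c).$$

Hence $g$ is constant on its support. If the support is full, $\xi$ is a multiple of $\xi_0$. Otherwise, take $a$ outside the support. Then $\Omega_{ca}=\zeta_a$ for every $c$ in the support. Since $\Omega_{ca}$ is an injective function of $\lambda_c$, the support is a single index.

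*Step 2: $\tilde F$ has an eigenbasis consisting of $n$ of the vectors $\xi_0,\dots,\xi_n$.*

If $\tilde F\xi=\beta\xi$, then (12) gives $q(z)\xi=(z\xi)\,\beta z(I-\beta\tilde F)^{-1}\tilde b$. By Step 1, $\xi$ is a multiple of some $\xi_c$, and

$$\eta_c(z)=\beta z(I-\beta\tilde F)^{-1}\tilde b. \tag{14}$$

It remains to exclude a Jordan chain $\tilde F\xi'=\beta\xi'+\xi_c$. For such a chain, (12) and (14) give $q(z)\xi'=(z\xi')\eta_c(z)$ on the hyperplane $u_c=0$. The rows $p_{il}$ with $i,l\ne c$ span this hyperplane, so $p_{il}\xi'\ne0$ for one of them. Therefore $\eta_c(p_{il})=\eta_i(p_{il})$, that is,

$$\Omega_{ci}+\Omega_{il}+\Omega_{lc}=0 .$$

If one index is $0$, the left side is a single nonzero term. Otherwise it equals $-\Omega_{ci}\Omega_{il}\Omega_{lc}\ne0$, by the addition formula for $\tanh$. Both cases are impossible.

*Step 3: the omitted vector is $\xi_0$.*

Suppose that $\xi_j$ is omitted, with $j\ge1$. Complex conjugation permutes the $n+1$ lines $\mathbb C\xi_a$, and it permutes the eigenlines of $\tilde F$. It therefore fixes $\mathbb C\xi_j$, so $\lambda_j$ is real. Choose $i\notin\{0,j\}$ and put $\omega=\Omega_{ij}$. Then $0<|\omega|<1$, because a real Möbius automorphism preserves the unit disc.

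Let $\alpha$ and $\beta$ be the eigenvalues of $\tilde F$ at $\xi_0$ and $\xi_i$. The rows $p_{j0}$ and $p_{ij}$ are left eigenvectors of $\tilde F$ for $\alpha$ and $\beta$, respectively. By (13),

$$\eta_0(p_{j0})=\lambda_j,\qquad \eta_i(p_{j0})=\lambda_j+\omega,\qquad \eta_0(p_{ij})=\lambda_i-\lambda_j,\qquad \eta_i(p_{ij})=-\lambda_i\lambda_j\omega .$$

All four numbers are nonzero, so $\alpha\beta\ne0$ by (14). Evaluating $1-\eta_i/\eta_0$ at $p_{j0}$ and $1-\eta_0/\eta_i$ at $p_{ij}$ by (14) gives

$$\frac{\alpha-\beta}{\alpha(1-\alpha\beta)}=-\frac{\omega}{\lambda_j},\qquad \frac{\beta-\alpha}{\beta(1-\alpha\beta)}=\frac1{\lambda_i\lambda_j}.$$

Dividing these equations yields $\beta=\alpha\omega\lambda_i$. The first equation then becomes

$$\alpha^2\omega^2\lambda_i=\lambda_j+\omega(1-\lambda_i\lambda_j)=\lambda_i.$$

Thus $|\alpha|=1/|\omega|>1$, which contradicts the Schur property of $\tilde F$.

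*Step 4: the eigenvalues and the input vector.*

Write $\tilde F\xi_a=\tilde\lambda_a\xi_a$ and $\tilde b=\sum_{a\ge1}\tau_a(1-\lambda_a^2)\xi_a$. Evaluating (13) and (14) at $p_{a0}$ gives

$$\frac{\lambda_c}{1-\lambda_a\lambda_c}=\frac{\tau_a\tilde\lambda_c}{1-\tilde\lambda_a\tilde\lambda_c}\qquad(a,c\ge1).$$

Hence $\tau_a\ne0$, $\tilde\lambda_c\ne0$ and $1/\tilde\lambda_c=\tau_a/\lambda_c+(\tilde\lambda_a-\tau_a\lambda_a)$. Using two values of $c$, we see that $\tau_a=\tau$ and $\tilde\lambda_a-\tau\lambda_a=\mu$ do not depend on $a$. Therefore

$$1=(\tau\lambda_c+\mu)(\tau/\lambda_c+\mu)=\tau^2+\mu^2+\tau\mu(\lambda_c+1/\lambda_c).$$

The numbers $\lambda_c+1/\lambda_c$ are distinct. So $\mu=0$ and $\tau=\pm1$. ∎

*Proof of Theorem 2.* If (9) holds, then $\tilde P_k=\kappa P_k+Y$ solves the Lyapunov equation of the competing run, and the gains agree.

Conversely, suppose that the gains agree. By Lemma 1, the two runs have the same $K$ and the same $E_k$. Write $\tilde\Psi=\Psi_{\tilde F,\tilde B}$.

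*Step 1: passage to $\mathbb K$.*

Apply Lemma 3c) to a field that also contains the entries of $\tilde F,\tilde B,\tilde S$. In Steps 1–3, the symbols $\Psi,\tilde\Psi,\tilde S$ denote their images under $\iota$.

The matrix $\tilde S$ and the operator $X\mapsto X-\tilde F^TX\tilde F$ are invertible, and they remain so under $\iota$. Their inverses have fixed finite orders, whereas $e_k\to\infty$. Expanding (4) for each run therefore gives (7) in $\mathbb K$ for large $k$. The remainders are $O(\varepsilon^{3e_k-c_0})$, with $c_0$ independent of $k$. Put

$$Z_k=\varepsilon^{-e_k}\iota E_k=v_ky_k+O(\varepsilon).$$

Subtracting the two expansions and dividing by $\varepsilon^{2e_k}$, we obtain

$$S^{-1}\Psi(Z_k^TSZ_k)-\tilde S^{-1}\tilde\Psi(Z_k^T\tilde SZ_k)\to0 . \tag{15}$$

*Step 2: $\tilde S$ is a multiple of $S$.*

This is clear for $m=1$. Let $m\ge2$ and suppose otherwise. Subtract a multiple of $S$ from $\tilde S$ to cancel the $(1,1)$ entry, and rescale the result to have order zero. This gives a basis $S,S'$ of the plane spanned by $S,\tilde S$. The constant term $\hat S$ of $S'$ is not a multiple of $S$.

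Let $\mathcal J$ be the $\mathbb K$-vector space of pairs $(\Sigma,\Sigma')$ of symmetric $n\times n$ matrices such that

$$\operatorname{tr}(\Sigma Z_k^TSZ_k)+\operatorname{tr}(\Sigma'Z_k^TS'Z_k)\to0 .$$

Every linear functional applied to (15) gives an element of $\mathcal J$. In the basis $S,\tilde S$, the first components of these elements fill the range of the adjoint of $\Psi$. The range of $\Psi$ is $\{B^TXF:X=X^T\}$, with $B$ injective and $F$ invertible. Hence

$$\dim\mathcal J\ge\operatorname{rank}\Psi=nm-\tfrac12m(m-1)\ge2n-1>n. \tag{16}$$

Gaussian elimination, pivoting on an entry of least order, gives a basis of $\mathcal J$ whose entries are $O(1)$ and whose constant terms are independent over $\mathbb C$. Regard the constant term of a basis element as a pair $(\sigma,\sigma')$ of quadratic forms in a row $y$. Put

$$f(y)=yVSV^Ty^T,\qquad f'(y)=yV\hat SV^Ty^T .$$

Since $v_k$ is a nonzero multiple of $V^Ty_k^T$, the definition of $\mathcal J$ shows that $f\sigma+f'\sigma'$ vanishes at $y_k$ for all large $k$. By Lemma 3b),

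$$f\sigma+f'\sigma'=0 . \tag{17}$$

The forms $f,f'$ are linearly independent, because $V$ has rank $m$. If they are coprime, the solutions of (17) are the multiples of $(f',-f)$. If $f=\ell a$ and $f'=\ell a'$ with $\ell$ linear, the solutions are $(a'g,-ag)$ with $g$ linear. In either case $\dim\mathcal J\le n$, which contradicts (16).

*Step 3: $\tilde\Psi=\Psi$.*

Proportionality is preserved by $\iota$ in both directions, so $\tilde S=\kappa S$ for a real $\kappa\ne0$. The scalar cancels in (15), and hence $(\Psi-\tilde\Psi)(Z_k^TSZ_k)\to0$.

A nonzero component of $\Psi-\tilde\Psi$ could be rescaled to have order zero. Its constant term would give a nonzero quadratic form $\sigma$ with $f\sigma=0$, by Lemma 3b). This is impossible. Since $\iota$ is injective, $\tilde\Psi=\Psi$ also holds over $\mathbb R$.

*Step 4: conclusion.*

The rows of $\Psi$ are the maps $\Psi_{F,b}$, where $b$ runs over the columns of $B$. Apply Lemma 2 to each of them. The sign is the same for all columns because $F\ne0$. Thus $(\tilde F,\tilde B)=\pm(F,B)$, and $\tilde A=\tilde F+\tilde BK=\pm A$.

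Put $Y=\tilde P-\kappa P$. The identity $\tilde SK=\kappa SK$ gives $B^TYA=0$. Since $A$ is invertible, $YB=0$. The definition of $S$ and the ARE now give the remaining equalities in (9). ∎

## Appendix C: Proof of Theorem 3

For an admissible run, define

$$\mathcal U=\{cW+M^TXM-\operatorname{diag}(X,0):\ c\in\mathbb R,\ X\in\mathbb S^n\}.$$

The parametrization by $(c,X)$ is injective. Indeed, suppose that the displayed matrix is zero. Restricting it to $u=-Kx$ gives $X=cP$, and its lower right block is then $cS$, so $c=0$.

We use the following test, in which $h_k$ is formed from the gains of the true run:

$$\tilde K_k=K_k\ \text{ and }\ h_k(\Sigma)\in\tilde{\mathcal U}\ \text{ for some }\Sigma\ne0\quad\Longrightarrow\quad\tilde K_{k+1}=K_{k+1}. \tag{18}$$

To prove it, write $h_k(\Sigma)=c\tilde W+\tilde M^TX\tilde M-\operatorname{diag}(X,0)$ and restrict to $u=-K_kx$. The Lyapunov equation gives $X=c\tilde P_k$, so $h_k(\Sigma)=c\tilde H_k$. Comparing the last block rows gives $\Sigma=c\tilde S_k$ and $\Sigma K_{k+1}=\Sigma\tilde K_{k+1}$. Since $\Sigma\ne0$, it is invertible, and (18) follows.

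**Case a).** By (11), the pairs $(1,P_0),\dots,(1,P_d)$ are linearly independent. Hence $H_0,\dots,H_d$ span $\mathcal U$. For $m=1$ and $k\le d$, both $H_k$ and $\tilde H_k$ are nonzero multiples of $h_k(1)$. Thus $\mathcal U\subset\tilde{\mathcal U}$. Every $H_k$ then lies in $\tilde{\mathcal U}$, and (18) gives the claim by induction.

**Case b).** *Step 1: reduction to one unknown scalar.*

Put $C=A^{-1}BR^{-1}$. Multiplying $S_kK_{k+1}=B^TP_kA$ on the right by $A^{-1}B$ gives

$$S_k^{-1}=R^{-1}-K_{k+1}C. \tag{19}$$

All gains after $K_0$ therefore lie in

$$\mathcal V=\{E\in\mathbb R^{m\times n}:EC\text{ is symmetric}\},$$

which has dimension $nm-m(m-1)/2$. By (10), the leading coefficients of $\iota\Delta_1,\dots,\iota\Delta_d$ are nonzero multiples of the matrices $V^Ty_k^Ty_k$. They span $V^T\mathbb S^n$, which has the same dimension. Hence $K_1,\dots,K_{d+1}$ span $\mathcal V$. Note that $\mathcal V$ contains $C^TY$ for every $Y\in\mathbb S^n$.

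If $\tilde Ax=0$, then these gains all annihilate $x$. So $C^TYx=0$ for every $Y$, and $x=0$. We can therefore define $\tilde C=\tilde A^{-1}\tilde BR^{-1}$.

By (19) for the competing run, $C^TY\tilde C$ is symmetric for every $Y$. Taking $Y=y^Ty$, we get the identity $(yC_i)(y\tilde C_j)=(yC_j)(y\tilde C_i)$ for the columns. The columns of $C$ are independent and $m\ge2$. Unique factorization gives $\tilde C=\theta C$ for some real $\theta$. Thus

$$\tilde S_k^{-1}=R^{-1}-\theta K_{k+1}C\qquad(k<r).$$

Let $\tau$ be an indeterminate. Define $\Sigma_k(\tau)$ as the adjugate of $R^{-1}-\tau K_{k+1}C$, divided by the monic greatest common divisor of its entries. It is symmetric, has degree at most $m-1$, and is nonzero at every value of $\tau$. Put $g_k(\tau)=h_k(\Sigma_k(\tau))$, regarded as a polynomial vector with $d_1$ entries.

For $k<r$, $g_k(\theta)$ is a multiple of $\tilde H_k$, and so lies in $\tilde{\mathcal U}$. By (18), it suffices to show that $g_k(\theta)\in\tilde{\mathcal U}$ for every $k$.

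*Step 2: a shift of the coefficient field.*

Let $\mathbb F_0=\mathbb Q(A,B,Q,R)$. The map $T:K_k\mapsto K_{k+1}$ is rational over $\mathbb F_0$. By Cramer's rule and Lemma 1, it has a common denominator $\delta$ that vanishes at no $K_k$.

Let $\mathfrak p_k$ be the prime ideal of polynomials over $\mathbb F_0$, in $nm$ variables, that vanish at $K_k$. Then $\mathfrak p_0=0$, and

$$\phi\in\mathfrak p_{k+1}\iff\delta^{\deg\phi}\,(\phi\circ T)\in\mathfrak p_k .$$

By induction, $\mathfrak p_k\subset\mathfrak p_{k+1}$, and equality persists once it occurs. A chain of prime ideals in $nm$ variables has at most $nm$ strict inclusions. So the chain is constant from $k_0=nm$ on.

Consequently, the field $\mathbb F=\mathbb F_0(K_{k_0})$ has an embedding $\varsigma$ into itself that fixes $\mathbb F_0$ and sends $K_k$ to $K_{k+1}$ for all $k\ge k_0$. Acting on coefficients, it sends $g_k$ to $g_{k+1}$.

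*Step 3: a linear recurrence of bounded order.*

Let $\mathcal M_s$ be the $\mathbb F[\tau]$-module generated by $g_{k_0},\dots,g_{k_0+s-1}$. Let $\rho\le d_1$ be the first index for which $g_{k_0+\rho}$ lies in the $\mathbb F(\tau)$-span of $\mathcal M_\rho$. Applying $\varsigma$ repeatedly shows that all later $g_k$ lie in this span.

They therefore lie in its intersection $\overline{\mathcal M}$ with $\mathbb F[\tau]^{d_1}$. By the Smith normal form, $\dim_{\mathbb F}\overline{\mathcal M}/\mathcal M_\rho$ equals the degree of the greatest common divisor of the $\rho\times\rho$ minors of $[g_{k_0},\dots,g_{k_0+\rho-1}]$. This degree is at most $\rho(m-1)$.

Hence $\mathcal M_{s+1}=\mathcal M_s$ for some $s\le\rho m\le md_1$. Applying $\varsigma$ repeatedly once more gives $g_k\in\mathcal M_s$ for all $k\ge k_0$.

Now set $\tau=\theta$. Since $k_0+s\le r$, the generators of $\mathcal M_s$ take values in $\tilde{\mathcal U}$. So does every $g_k$, as required.

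**Case c).** Clear the denominator $\tilde\delta$ in the equations $\tilde T(K_k)=K_{k+1}$, $k\ge0$. This gives polynomials in $(\tilde A,\tilde B,\tilde Q,\tilde R)$ over the field $\mathbb Q(A,B,Q,R,K_0)$. By Hilbert's basis theorem, the ideal they generate is already generated by those with $k<r_*$, for some $r_*$. The fields of any two generic runs are isomorphic by matching their entries, so $r_*$ depends only on $n$ and $m$.

A competing run that shares $K_0,\dots,K_{r_*}$ therefore satisfies all the cleared equations. Its denominator does not vanish at its own iterates, by Lemma 1. Induction shows that it shares every gain.

**The lower bound.** Fix $Q,R,K_0$, and consider the rational map $(A,B)\mapsto(K_1,\dots,K_r)$. Its Jacobian has locally constant rank at a generic run. If $r<1+n/m$, this rank is at most $rmn<n(n+m)$. By the constant rank theorem, the fibre through $(A,B)$ contains a curve. The nearby points of this curve are admissible, because admissibility is an open condition. ∎
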